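\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}

\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\conp}{\mathrm{coNP}}
\newcommand{\up}{\mathrm{UP}}
\newcommand{\us}{\mathrm{US}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\ph}{\mathrm{PH}}
\newcommand{\aus}{\mathrm{AU}\Sigma}
\newcommand{\usat}{\mbox{\rm Unique-SAT}}
\newcommand{\utrp}{\mbox{\rm Unique-TRP}}
\newcommand{\manyone}{\ensuremath{\leq_m^p}}
\newcommand{\val}{\mathit{val}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\bits}{\{0,1\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofs}[1][Proof]
 {\par\noindent{\bf #1.}\hspace*{1em}}{\nolinebreak\hfill$\Box$\par\bigskip}

\begin{document}

\title{UP Equals NP Relative to an Oracle That Makes the Polynomial
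Hierarchy Infinite}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baumeister and Rothe~\cite{BR09a} showed that unique solvability of
Tantrix\texttrademark\ rotation puzzles is, like unique satisfiability,
$\DP$-complete under randomized reductions. Deterministic reductions
would suffice if $\up=\np$. It is a long-standing question whether this
equality, or deterministic $\DP$-completeness itself, would collapse the
polynomial hierarchy. We show that no relativizing proof can give such a
collapse: there is an oracle relative to which $\up=\np$, unique
satisfiability is $\DP$-complete under deterministic many-one reductions,
and the polynomial hierarchy is infinite. Relative to the same oracle,
every level of the hierarchy equals its unambiguous version. For each
$r\geq1$, we also obtain these equalities relative to an oracle that makes
the hierarchy collapse to its $r$th level and no further.
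\end{abstract}

\section{Introduction}

A well-made puzzle has exactly one solution. Recognizing such puzzles
means checking that a solution exists and that a second one does not, so
the task belongs to $\DP$, the class of differences of $\np$ sets.
Papadimitriou and Yannakakis~\cite{PY84}, who introduced this class, left
open whether the basic problem of this kind, $\usat$, is complete for it.
Valiant and Vazirani~\cite{VV86} proved completeness under randomized
reductions that succeed with inverse polynomial probability.

Baumeister and Rothe~\cite{BR09a} carried this result over to the
Tantrix\texttrademark\ rotation puzzle by making the $\np$-hardness
reduction of Holzer and Holzer~\cite{HH04} parsimonious; see also
\cite{BR09b}. Their reduction is deterministic. Randomness enters only
when an arbitrary $\np$ question is turned into one with a unique
solution. It could be dispensed with if every $\np$ set were accepted by
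some polynomial-time machine with at most one accepting path on each
input, that is, if $\np$ were equal to Valiant's class
$\up$~\cite{Val76}. Few expect this, and the customary way to support such
an expectation is to derive a collapse of the polynomial hierarchy,~$\ph$.
Does $\up=\np$ imply a collapse? Does the $\DP$-completeness of $\usat$, or
equivalently of the unique rotation puzzle problem, under deterministic
reductions imply one?

We prove that both implications fail relative to an oracle. Our main
result is an oracle relative to which $\up=\np$ and $\ph$ is infinite. In
fact all quantifiers, on all levels, can be made unambiguous at once:
relative to our oracle, $\ph$ coincides level by level with the
unambiguous hierarchies studied by Lange, Niedermeier, and
Rossmanith~\cite{LR94,NR98}. The construction can also give the hierarchy
any prescribed positive finite number of levels. These are results about
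relativized computation, and the unrelativized questions remain open.

A number of closely related hypotheses do collapse the hierarchy.
Hemaspaandra, Naik, Ogihara, and Selman~\cite{HNOS96} derived a collapse
from the existence of an $\np$ machine that singles out one satisfying
assignment of each satisfiable formula. Dell, Kabanets, van Melkebeek, and
Watanabe~\cite{DKMW13} showed that efficiently isolating one of the
satisfying assignments of a circuit with probability greater than $2/3$
implies $\np\subseteq\p/\mathrm{poly}$, and Ben Daniel~\cite{Ben26}
recently obtained this conclusion from constant success probability.
Chang, Kadin, and Rohatgi~\cite{CKR95} derived a collapse from
$\usat\in\mathrm{co}\DP$. In the results on selection and isolation, the
unique witness has to be a solution of the given instance, whereas
$\up=\np$ permits witnesses of any kind. Our theorem shows that
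relativizing arguments cannot bridge this difference.

The closest earlier oracles date from 1982. Rackoff~\cite{Rac82} obtained
$\p\neq\up=\np$. Blass and Gurevich~\cite{BG82} gave one oracle relative to
which $\usat$ is not $\DP$-complete, and another relative to which it is
complete and $\np\neq\conp$. To our knowledge, neither $\up=\np$ nor the
completeness of $\usat$ was known to be compatible with an infinite
hierarchy. Without such side conditions, Yao~\cite{Yao85} and
H{\aa}stad~\cite{Has86} made $\ph$ infinite, and Ko~\cite{Ko89} gave it any
finite number of levels. Spakowski and Tripathi~\cite{ST07} made the
unambiguous hierarchies infinite. Fortnow~\cite{For99} placed an infinite
$\ph$ inside the counting class $\mathrm{SPP}$, and Aaronson, Ingram, and
Kretschmer~\cite{AIK22} placed one inside $\mathrm{BQP}$. Those two classes
can read information that is hidden from all of~$\ph$. In our setting the
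coded information has to be readable by $\np$ machines, whose answers must
then be coded in their turn. The difficulty is to show that this recursion
does not accumulate alternations.

Several of our tools are borrowed. Coding answers into longer oracle
strings goes back to Baker, Gill, and Solovay~\cite{BGS75}. Our evaluation
procedure repeatedly finds and tests a certificate, in the manner of Blum
and Impagliazzo~\cite{BI87}. Its analysis is a reconstruction argument of
the kind introduced by Gennaro and Trevisan~\cite{GT00}. The final
separation uses the average-case depth hierarchy theorem of H{\aa}stad,
Rossman, Servedio, and Tan~\cite{HRST17}. The new step is a simulation of
the entire recursion with a number of alternations that does not depend on
the depth of the recursion.

Section~\ref{sec:prelims} fixes notation and states the results on
circuits that we use. The oracles are constructed and analyzed in
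Section~\ref{sec:main}. Section~\ref{sec:unique} draws the consequences
for unique satisfiability and for rotation puzzles.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Complexity Classes, Sentences, and Circuits}

All strings are binary, and $A\oplus A'=\{0x\mid x\in A\}\cup\{1x\mid x\in
A'\}$. For a nondeterministic polynomial-time machine $M$, let $\acc_M(x)$
be its number of accepting paths on input~$x$. A set is in $\up$ if it is
accepted by such a machine with $\acc_M(x)\leq1$ for all~$x$. It is in
$\us$ if it has the form $\{x\mid\acc_M(x)=1\}$, and in $\DP$ if it is the
difference of two $\np$ sets. A superscript $B$ indicates access to the
oracle~$B$. We put $\Sigma_0^B=\p^B$, $\Sigma_{k+1}^B=\np^{\Sigma_k^B}$,
and $\ph^B=\bigcup_k\Sigma_k^B$. The hierarchy is \emph{infinite} if
$\ph^B\neq\Sigma_k^B$ for every~$k$. By $\manyone$ we mean deterministic
polynomial-time many-one reducibility; the reduction has no oracle.

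An \emph{oracle circuit} is a boolean circuit that may contain oracle
gates. Such a gate outputs $1$ if and only if the string on its input wires
belongs to the oracle.

\begin{definition}
\begin{enumerate}
\item A \emph{$k$-sentence}, $k\geq0$, is an expression
\[
z=\exists y_1\neg\,\exists y_2\neg\cdots\exists y_k\neg\,
Q(y_1,\ldots,y_k),
\]
where the $y_i$ are possibly empty blocks of boolean variables and $Q$ is an
oracle circuit. Its \emph{width} $w(z)$ is the largest fan-in of an oracle
gate of $Q$, or $0$ if there is none. For $k\geq1$ and an assignment $y$ to
the first block, $z[y]$ is the $(k-1)$-sentence obtained by deleting
``$\exists y_1\neg$'' and substituting~$y$. Thus $z$ is true if and only if
some $z[y]$ is false.
\item Every $0$-sentence is \emph{unambiguous}. For $k\geq1$, a $k$-sentence
$z$ is \emph{unambiguous} relative to $B$ if at most one $y$ makes $z[y]$
false and all the $z[y]$ are unambiguous.
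\item A set $L$ is in $\aus_k^B$ if some polynomial-time computable function
maps every string $x$ to a $k$-sentence that, relative to $B$, is unambiguous
and is true exactly if $x\in L$.
\end{enumerate}
\end{definition}

Sentences are encoded as strings, with $|z|\geq2$ and $w(z)\leq|z|$. By the
quantifier characterization of the hierarchy and the usual translation of
machines into circuits, a set is in $\Sigma_k^B$ if and only if it
$\manyone$-reduces to the set of $k$-sentences true relative to~$B$. The
translation preserves the number of accepting paths, so $\aus_1^B=\up^B$.
The classes $\aus_k$ form the unambiguous alternation hierarchy. The $k$th
class in the sequence $\up,\up^{\up},\ldots$ lies between $\aus_k$ and
$\Sigma_k$, relative to every oracle.

Bounded-depth circuits have AND and OR gates of unbounded fan-in, with
negations at the inputs only. We need two known results about them.

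\begin{lemma}[Furst, Saxe, and Sipser~\cite{FSS84}]
\label{lem:fss}
Fix a $\Sigma_j$ oracle machine, $j\geq1$. Its answer on an input $x$, as a
function of the bits of the oracle, is computed by a circuit of depth $j+1$
and size $2^{|x|^{O(1)}}$.
\end{lemma}

A \emph{regular formula} is a read-once monotone formula with alternating
layers of AND and OR gates, in which all gates of a layer have the same
fan-in.

\begin{theorem}[H{\aa}stad, Rossman, Servedio, and Tan~\cite{HRST17}]
\label{thm:hrst}
For each $d\geq3$ there is an $\varepsilon>0$ such that, for infinitely many
$N$, some regular formula $F_N$ of depth $d$ in $N$ variables has the
following property. Every circuit of depth at most $d-1$ and size at most
$2^{N^\varepsilon}$ agrees with $F_N$ on at most two thirds of all inputs.
\end{theorem}

\subsection{Variants of the Unique Satisfiability Problem}

For an oracle $B$, the relativized problem is the following.
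\begin{description}
\item[Name:] $\usat^B$.
\item[Given:] An oracle circuit $Q$.
\item[Question:] Does $Q$ have exactly one satisfying assignment when its
oracle gates are evaluated according to~$B$?
\end{description}
This problem is $\manyone$-complete for $\us^B$. Likewise $\usat$, the
version for boolean formulas without an oracle, is $\manyone$-complete for
$\us$~\cite{BG82}. Since ``at least one'' and ``at least two'' are $\np$
conditions, $\us^B\subseteq\DP^B$. The puzzle version, introduced
in~\cite{BR09a}, is as follows.
\begin{description}
\item[Name:] $\utrp$.
\item[Given:] Finitely many Tantrix\texttrademark\ tiles, placed in cells of
the hexagonal grid.
\item[Question:] Is there exactly one way to rotate the tiles in place so
that neighboring tiles show equal colors on their common edges?
\end{description}

\section{UP Equals NP Relative to an Oracle That Makes the Polynomial
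Hierarchy Infinite}
\label{sec:main}

This section is devoted to the following theorem. The statement in the
title is the case $r=\infty$.

\begin{theorem}
\label{thm:main}
For every $r\in\{1,2,3,\ldots\}\cup\{\infty\}$ there is an oracle $B$ such
that
\begin{enumerate}
\item $\aus_k^B=\Sigma_k^B$ for all $k\geq1$, and in particular
$\up^B=\np^B$; and
\item for all integers $k\geq0$, we have $\ph^B=\Sigma_k^B$ if and only if
$k\geq r$.
\end{enumerate}
\end{theorem}

Here is the idea for the first level. Every $1$-sentence $z$ gets a large
block of oracle positions and a random \emph{key}, which is one of these
positions. The key is marked if $z$ is true, and nothing is marked
otherwise. This gives $\up=\np$. A machine can certify that $z$ is true by
guessing the mark. To certify that $z$ is false by inspecting the block, it
would have to know the key. So the code should be useful only in the
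positive direction, and a positive use can be replaced by a witness for $z$
at no cost in alternations.

This reasoning is not exact. A long sentence can contain keys of short
ones, or hit them by chance, and it may then depend on the absence of a mark.
We call such an event a \emph{surprise}. We show that a sentence can be
evaluated by a sequence of searches for positive witnesses, with a new search
after each surprise, and that almost surely no sentence causes more than
polynomially many surprises.

Section~\ref{sec:trees} defines the oracle,
Sections~\ref{sec:cert} to~\ref{sec:rare} give the simulation, and
Section~\ref{sec:proof} separates the levels. The parameter $r$ is fixed
throughout.

\subsection{Coding Trees}
\label{sec:trees}

For every $k\geq1$, each $k$-sentence is the \emph{root} of a tree of height
$\min(k,r)$. A node $v$ of height $h\geq1$ has one child of height $h-1$ for
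each $a\in\bits^{|v|^2}$. This child is written $v\cdot a$. The nodes of
height $0$ are the \emph{leaves}. Nodes are encoded as strings by a standard
tupling scheme. We require that all nodes of all trees be distinct strings,
that they can be recognized, formed, and taken apart in polynomial time, and
that the children of $v$ have a common length, which is $O(|v|^2)$ and
greater than~$|v|^2$.

Choose a set $R\subseteq\bits^*$ by a fair coin toss for each string. For
every node $v$ of positive height, choose a \emph{key}
$\kappa(v)\in\bits^{|v|^2}$ uniformly at random. All choices are independent.
We define a \emph{value} $\val(v)\in\bits$ for each node, and the oracle $B$,
by
\begin{align}
\val(z)=1&\iff z\text{ is true relative to }B
 \qquad(z\text{ a root}),\label{eq:root}\\
\val(v\cdot a)=0&\iff \val(v)=1\text{ and }a=\kappa(v),\label{eq:child}\\
B&=R\oplus\{v\mid v\text{ is a leaf and }\val(v)=1\}.\label{eq:oracle}
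\end{align}
Thus the mark of the informal description is a child of value~$0$.

\begin{lemma}
\label{lem:code}
For every choice of $(R,\kappa)$ the following statements hold.
\begin{enumerate}
\item Conditions \eqref{eq:root}--\eqref{eq:oracle} determine $\val$ and $B$
uniquely. The values of the nodes of length at most $n$, and of their
children, depend only on $R\cap\bits^{<n}$ and on the keys of nodes of length
at most~$n$.
\item For all $k\geq1$, we have $\Sigma_k^B=\aus_k^B=\aus_{\min(k,r)}^B$.
\end{enumerate}
\end{lemma}

\begin{proofs}
The truth of a root $z$ depends only on oracle strings of length at
most~$|z|$, hence only on $R\cap\bits^{<|z|}$ and on the values of leaves
shorter than~$z$. The value of any other node depends only on the value and
the key of its parent, which is shorter. The first part follows by induction
on length.

By \eqref{eq:child}, a node of positive height has exactly one child of value
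$0$ if its own value is $1$, and has none otherwise. So, with $h=\min(k,r)$,
a $k$-sentence $z$ is equivalent to the unambiguous $h$-sentence
\[
\exists a_1\neg\,\exists a_2\neg\cdots\exists a_h\neg\,
\bigl[\,1(z\cdot a_1\cdot a_2\cdots a_h)\in B\,\bigr].
\]
For fixed $k$ this sentence can be written down in polynomial time. Hence
$\Sigma_k^B\subseteq\aus_h^B$. Adding $k-h$ innermost quantifiers with empty
blocks, and negating the circuit if $k-h$ is odd, shows that
$\aus_h^B\subseteq\aus_k^B$. Finally, $\aus_k^B\subseteq\Sigma_k^B$ by
definition.
\end{proofs}

\subsection{Evaluators and Certificates}
\label{sec:cert}

We will compare the hierarchy over $B$ with a hierarchy over the independent
random bits. For $k\geq1$, let $K_k$ be the set of pairs $\langle v,j\rangle$
such that $v$ has height $k$ and the $j$th bit of $\kappa(v)$ is~$1$. Put
\[
D_0=R,\qquad
D_k=\{z\mid z\text{ is a $1$-sentence true relative to }D_{k-1}\oplus K_k\}.
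\]
The set $D_k$ depends only on $R$ and on the keys of nodes of height at
most~$k$. It is accepted by a fixed $\Sigma_k$ machine that has these data as
its oracle.

\begin{definition}
A \emph{$k$-evaluator} is a deterministic machine with a polynomial clock
that takes a $k$-sentence $z$ and outputs \emph{true} or \emph{false}. It may
query $D_k$. It may also make \emph{value queries}, which ask for $\val(v)$,
but only for nonroot nodes $v$ of height $k$ with $|v|\leq w(z)$. It observes
the clock and this restriction whatever answers it receives. It is
\emph{correct} for $(R,\kappa)$ if, given truthful answers, it outputs the
truth value relative to $B$ of every $k$-sentence.
\end{definition}

There are only countably many evaluators. The point of the definition is
that value queries, the only access to the recursively defined data, are made
by the deterministic machine itself and never under a quantifier.

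\begin{proposition}
\label{prop:sim}
With probability $1$, there is a correct $k$-evaluator for every $k$ with
$0\leq k<r$.
\end{proposition}

A correct $0$-evaluator simply evaluates the given circuit, using
\eqref{eq:oracle} at the oracle gates. For the induction step, we fix an
integer $k$ with $1\leq k<r$ and a $(k-1)$-evaluator $E$ until the end of
Section~\ref{sec:rare}. We assume that $E$ is correct only where we say so.
Since $k<r$, the roots of height $k$ are exactly the $k$-sentences.

A \emph{path} for a $k$-sentence $u$ consists of an assignment $y$ and a
computation of $E$ on $u[y]$ with output \emph{false}, in which the queries to
$D_{k-1}$ are answered truthfully and the value queries are answered
arbitrarily. Each value query concerns a node $v\cdot a$, where $v$ has
height~$k$. We call the pair $(v,a)$ a \emph{positive literal} of the path if
the answer is $0$, and a \emph{negative literal} if the answer is~$1$. In both
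cases
\begin{equation}
\label{eq:short}
|v|^2<|v\cdot a|\leq w(u)\leq|u|.
\end{equation}
If $E$ is correct, then $u$ is true if and only if it has a path on which all
answers are truthful.

\begin{definition}
\label{def:cert}
A \emph{certificate} $C$ for a $k$-sentence $u$ consists of a finite set of
nodes of height $k$, called its \emph{members}, and of one path for each
member that is a root. We require that $u$ be a member and that the literals
on these paths satisfy the following conditions.
\begin{enumerate}
\item[\rm(C1)] If $(v,a)$ is a positive literal, then $v$ is a member and
$a=\kappa(v)$.
\item[\rm(C2)] If $(v,a)$ is a negative literal and $v$ is a member, then
$a\neq\kappa(v)$.
\item[\rm(C3)] Every member other than $u$ occurs in a positive literal.
\end{enumerate}
A node $v$ is a \emph{threat} to $C$ if $(v,\kappa(v))$ is a negative literal
of~$C$. The \emph{support} of $C$ consists of its threats and of its members
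other than~$u$. The certificate is \emph{sound} if all its nonroot members
have value $1$ and all its threats have value~$0$.
\end{definition}

Two features of this definition will be essential. By (C2), a threat is never
a member. Moreover, whether $C$ is a certificate depends only on $D_{k-1}$ and
on the keys of the members of~$C$.

\begin{lemma}
\label{lem:sound}
If $E$ is correct, then a $k$-sentence is true if and only if it has a sound
certificate.
\end{lemma}

\begin{proofs}
Let $C$ be sound. We show by induction on length that every member has
value~$1$. Only a root member $u'$ needs an argument. For a positive literal
$(v,a)$ on its path, $v$ is a shorter member and $a=\kappa(v)$, so
$\val(v\cdot a)=0$. For a negative literal $(v,a)$, either $a\neq\kappa(v)$,
or $v$ is a threat and has value~$0$. In both cases $\val(v\cdot a)=1$. All
answers on the path are therefore truthful, and $u'$ is true.

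Conversely, let $u$ be true. Choose a truthful path for~$u$. Each positive
literal $(v,a)$ on it has $\val(v)=1$ and $a=\kappa(v)$. Make these nodes $v$
members, and continue in the same way with each new member that is a root.
The process ends by \eqref{eq:short}, and (C1) and (C3) hold. All members have
value~$1$, while a truthful negative literal $(v,\kappa(v))$ has $\val(v)=0$.
This gives (C2) and soundness.
\end{proofs}

The following count is used twice.

\begin{lemma}
\label{lem:count}
Let $c\geq1$. Consider a rooted tree whose vertices are strings of length at
least $2$, in which a vertex of length $l$ has at most $l^c$ children, each of
length less than~$\sqrt l$. If the root has length at most $n$, then the tree
has at most $n^{2c+2}$ vertices.
\end{lemma}

\begin{proofs}
By induction, the number of vertices is at most
$1+n^c(\sqrt n)^{2c+2}=1+n^{2c+1}\leq n^{2c+2}$.
\end{proofs}

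Choose an integer $c\geq1$ such that every path for a $k$-sentence $u$ has at
most $|u|^c$ literals. In a certificate for $u$, attach each member other than
$u$ to a member on whose path it occurs positively. By (C3) and
\eqref{eq:short}, this gives a tree with root $u$ to which
Lemma~\ref{lem:count} applies. With $b=3c+2$, we conclude that
\begin{equation}
\label{eq:size}
\begin{gathered}
\text{a certificate for $u$ has at most $|u|^b$ literals, and}\\
\text{each of its literals $(v,a)$ satisfies $|v|^2<w(u)\leq|u|$.}
\end{gathered}
\end{equation}
The second assertion follows by applying \eqref{eq:short} down the tree. We
encode certificates, in a fixed way, as strings of length polynomial in~$|u|$.
They can be recognized in polynomial time with oracle $D_{k-1}\oplus K_k$.

\subsection{The Evaluation Procedure}
\label{sec:procedure}

The procedure receives a $k$-sentence $z$ and keeps a table of nodes of
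height~$k$. A node in the table is either \emph{open} or \emph{settled} to a
bit, which is never changed. A node not in the table is \emph{new}. The table
\emph{refutes} a certificate if one of its nonroot members is settled to $0$
or one of its threats is settled to~$1$.

At the start the table contains only $z$, which is open. As long as there is
an open node, the procedure performs a \emph{round}. It takes a shortest open
node $u$, breaking ties lexicographically, and acts as follows.
\begin{enumerate}
\item If $u$ is not a root, it asks for $\val(u)$ and settles $u$ to the
answer.
\item If $u$ is a root, it searches for the lexicographically first
certificate $C$ for $u$ that the table does not refute.
\begin{enumerate}
\item If there is none, it settles $u$ to~$0$.
\item If all nodes in the support of $C$ are settled, it settles $u$ to~$1$.
\item Otherwise, it enters all new nodes of the support of $C$ into the table
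as open nodes, and leaves $u$ open. We call this an \emph{expansion} of~$u$.
\end{enumerate}
\end{enumerate}
When no open node remains, it outputs the bit of~$z$. By \eqref{eq:size}, the
nodes in the support of $C$ are shorter than $u$, so none of them is open when
$C$ is found.

\begin{lemma}
\label{lem:correct}
If $E$ is correct, then every node that gets settled is settled to its value.
\end{lemma}

\begin{proofs}
We use induction on the rounds. Step~1 is clear. A table with correct entries
refutes no sound certificate, so Step~2(a) is correct by
Lemma~\ref{lem:sound}. In Step~2(b), $C$ is unrefuted and its whole support is
settled. Hence $C$ is sound, and the same lemma applies.
\end{proofs}

The running time is governed by two kinds of events, which we call
\emph{surprises}.
\begin{enumerate}
\item[(S1)] The certificate found in Step~2 has a new threat~$v$. Each such
$v$ counts as one surprise, which \emph{reveals}~$v$.
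\item[(S2)] The answer in Step~1 is~$0$. By \eqref{eq:child}, we then have
$u=v\cdot\kappa(v)$, where $v$ is the parent of~$u$. This surprise
\emph{reveals}~$v$.
\end{enumerate}
The revealed node is shorter than~$z$. It has height $k$ in (S1) and height
$k+1$ in (S2). No node is revealed twice, because a node enters the table only
once and is settled only once, and because a parent has only one key.

\begin{lemma}
\label{lem:rounds}
Let $n=|z|$. An initial sequence of rounds that contains $t$ surprises has at
most $3(t+1)n^{3b+2}$ rounds. In particular, the procedure terminates.
\end{lemma}

\begin{proofs}
Call an expansion of a node \emph{repeated} if it is not the first expansion
of that node. We claim that there are at most $t$ repeated expansions.

Suppose that $u$ is expanded with certificate $C$ and is expanded again the
next time it is chosen. By then the support of $C$ is settled, since its nodes
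are in the table and are shorter than~$u$. Refuted certificates stay refuted.
So if $C$ were still unrefuted, it would be found again, and $u$ would be
settled to~$1$. Hence some node $v$ in its support now refutes~$C$. When $C$
was found, $v$ was neither settled nor open, so that expansion entered $v$ into
the table. If $v$ is a threat to $C$, its entry was a surprise (S1). Otherwise
$v$ is a nonroot member that has been settled to $0$, which was a surprise
(S2). Different expansions enter different nodes, so different repeated
expansions are charged to different surprises. This proves the claim.

By \eqref{eq:size} and Lemma~\ref{lem:count}, at most $n^{2b+2}$ nodes descend
from a given node of the table through first expansions only, counting the node
itself. Every node of the table descends in this way either from $z$ or from
one of the at most $tn^b$ nodes entered by repeated expansions. So the table
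has at most $(t+1)n^{3b+2}$ nodes. Each round settles a node, expands a node for
the first time, or is a repeated expansion. The bound follows.

Surprises reveal distinct strings shorter than $z$, so $t<2^n$ at all times.
Hence the procedure terminates.
\end{proofs}

\subsection{Surprises Are Rare}
\label{sec:rare}

The search in Step~2 has access to all keys of height $k$, so we cannot treat
the key of a new node as independent of the run so far. Instead we show that the
keys of revealed nodes can be reconstructed from the other random choices and a
short record.

\begin{lemma}
\label{lem:rare}
For all sufficiently large $n$ and every $k$-sentence $z$ of length $n$, the run
on $z$ has $3n$ or more surprises with probability at most~$4^{-n}$.
\end{lemma}

\begin{proofs}
Let $m=\lceil\log_2n\rceil$. Call a node \emph{short} if its length is less than
$m$, and \emph{long} otherwise. A surprise is long if it reveals a long node.
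There are fewer than $2n$ short nodes, so it suffices to bound the probability
of at least $n$ long surprises.

Order the surprises by their rounds, and within a round by the lexicographic
order of the revealed nodes. The \emph{record} of a run with at least $n$ long
surprises consists of
\begin{itemize}
\item the values of all short nodes, and
\item for each of the first $n$ long surprises, the revealed node $v$, the
number of the round, and, in case (S1), the position in the certificate of the
first negative literal $(v,\kappa(v))$.
\end{itemize}
The keys themselves are not recorded. Call the round of the $n$th long surprise
the \emph{last} round. Fewer than $3n$ surprises occur before it. By
Lemma~\ref{lem:rounds} and \eqref{eq:size}, there is therefore a polynomial $q$,
depending only on $E$, such that each recorded surprise has at most $q(n)$
possibilities for its round and position.

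Fix a record, and let $S$ be its set of $n$ revealed nodes. Fix $R$ and the keys
of all nodes outside~$S$.

\medskip\noindent
\emph{Claim. At most one choice of keys for the nodes in $S$ produces this
record.}
\medskip

Suppose that $\kappa$ and $\kappa'$ agree outside $S$ and both produce it. The
nodes in $S$ have height $k$ or $k+1$, so both choices give the same set
$D_{k-1}$, and hence the same paths. We show that the following invariant holds
at the start of every round up to and including the last one:
\begin{quote}
The two runs have the same table, and $\kappa$ and $\kappa'$ agree on all nodes
in the table and on all nodes of $S$ revealed in earlier rounds.
\end{quote}
It holds initially, because $z\notin S$. Assume that it holds at the start of a
round. Both runs then choose the same node~$u$.

\emph{Case 1: $u$ is not a root.} Write $u=v\cdot a$. Suppose that one run, say
that for $\kappa$, receives the answer~$0$. In that run $\val(v)=1$ and
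$a=\kappa(v)$. If $v$ is short, then $v\notin S$ and its value is recorded, so
the other run also receives~$0$. If $v$ is long, then this surprise is recorded.
The other run therefore also reveals $v$ in this round, which means that it
receives $0$ and that $\kappa'(v)=a$. So both runs receive the same answer, and
the keys of a node revealed in this round agree.

\emph{Case 2: $u$ is a root.} Suppose that the run for $\kappa$ finds a
certificate~$C$. We first show that $\kappa$ and $\kappa'$ agree on every member
$v$ of~$C$. This is clear unless $v\in S$. In that case $v$, having height $k$,
is revealed as a new threat in some round of the run for~$\kappa$. It is not the
present round, because a member of $C$ is not a threat to~$C$. It is not a later
round, because all members of $C$ are in the table after the present one. So it
is an earlier round, and the invariant gives $\kappa(v)=\kappa'(v)$.

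It follows that $C$ is a certificate under $\kappa'$ as well. Whether it is
refuted depends only on the table and on the keys of settled nodes, so it is also
unrefuted under~$\kappa'$. The same argument applies with $\kappa$ and $\kappa'$
exchanged. Since each run takes the first unrefuted certificate, either neither
run finds one or both find the same one. In the former case both settle $u$
to~$0$.

In the latter case, consider a node $v$ recorded for this round. The recorded
position points to one literal $(v,a)$ of the common certificate, so
$\kappa(v)=a=\kappa'(v)$. If the round is not the last, then all its long
surprises are recorded. A new node in $S$ that is not recorded for this round is
then a threat in neither run. On every other node of height $k$ the keys agree.
Thus the certificate has the same threats in both runs, the tables are updated in
the same way, and the keys of all entered nodes agree.

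This establishes the invariant. The two cases also show that the keys of the nodes
recorded for the last round agree. Hence $\kappa$ and $\kappa'$ agree on $S$, and
the claim is proved.

By the claim, a given record occurs with probability at most
$\prod_{v\in S}2^{-|v|^2}$. Summing over all records, we find that the probability
of at least $n$ long surprises is at most
\[
2^{2n}\Bigl(q(n)\sum_{l\geq m}2^{\,l-l^2}\Bigr)^n
\leq 2^{2n}\bigl(q(n)\,2^{\,1+m-m^2}\bigr)^n .
\]
As $m=\lceil\log_2n\rceil$, we have $q(n)2^{1+m-m^2}\leq1/16$ for large~$n$. The
right-hand side is then at most~$4^{-n}$.
\end{proofs}

\begin{proofs}[Proof of Proposition~\ref{prop:sim}]
There are at most $2^n$ sentences of length $n$, and $\sum_n2^n4^{-n}$ converges.
By Lemma~\ref{lem:rare} and the Borel--Cantelli lemma, almost surely all but
finitely many $k$-sentences $z$ cause fewer than $3|z|$ surprises. By
Lemma~\ref{lem:rounds}, the number of rounds is then polynomially bounded. The
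finitely many exceptional runs terminate, and so affect only an additive constant.

The search in Step~2 is a prefix search with queries in
$\np^{D_{k-1}\oplus K_k}$, where the table is part of the query. Such queries can
be answered by $D_k$, as can the queries to $K_k$ needed to identify the threats.
By \eqref{eq:size} and induction, every node of the table other than $z$ has
length at most~$w(z)$, so the value queries are of the permitted form. Thus the
procedure, equipped with a sufficiently generous polynomial clock and made to halt
before any forbidden query, is a $k$-evaluator. By Lemma~\ref{lem:correct}, it is
correct if $E$ is.

Lemmas~\ref{lem:rounds} and~\ref{lem:rare} did not assume that $E$ is correct, and
there are countably many pairs $(k,E)$. So almost surely a polynomial time bound
exists for each of these pairs. For every such outcome, induction on $k$ gives a
correct $k$-evaluator for each $k<r$.
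\end{proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

It remains to find sets in $\ph^B$ that evaluators cannot decide. For $d\geq3$,
define $L_d$ as follows. An input consists of $0^n$ and a description of a regular
formula of depth $d$ with at most $2^n$ variables. The description gives the type
of the top gate and the $d$ fan-ins in binary. The input belongs to $L_d$ if the
formula is true when its $j$th variable is set to $1$ exactly if the $j$th string
of length $n$ is in~$R$. Using one quantifier for each layer shows that
$L_d\in\ph^R\subseteq\ph^B$.

\begin{lemma}
\label{lem:sep}
Let $0\leq k<r$. With probability $1$, we have $L_{k+3}\notin\Sigma_k^B$.
\end{lemma}

\begin{proofs}
Put $d=k+3$, and let $N$ range over the integers supplied by
Theorem~\ref{thm:hrst}. Write $n=\lceil\log_2N\rceil$, and let $e_N$ be the input
that consists of $0^n$ and the description of~$F_N$. Its length is~$O(n)$.

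Fix a polynomial-time function $g$ whose values are $k$-sentences, and a
$k$-evaluator~$E$. Let $\mathcal E$ be the event that, for every $N$, the output
of $E$ on $g(e_N)$ correctly tells whether $e_N\in L_d$. There are countably many
pairs $(g,E)$. By Proposition~\ref{prop:sim}, it therefore suffices to prove that
$\Pr[\mathcal E]=0$.

In the \emph{blind run} of $E$ on $g(e_N)$, a value query for $v\cdot a$ is
answered truthfully if $|v|\leq n$, and is answered by $1$ otherwise. Queries to
$D_k$ are answered truthfully. We need two facts about this run.

First, by Lemma~\ref{lem:code} and the definition of $D_k$, the blind run is
independent of the keys of nodes of height $k+1$ and length greater than~$n$. It
receives a wrong answer only if it asks for $v\cdot\kappa(v)$ for such a
node~$v$. It makes polynomially many queries, so
\begin{equation}
\label{eq:blind}
\Pr[\text{the blind run differs from the truthful run}]
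\leq n^{O(1)}\,2^{-n^2}.
\end{equation}

Second, fix all random choices except the $N$ bits of $R$ that are read by~$F_N$.
By Lemma~\ref{lem:code}, this fixes the answer to every possible value query of
the blind run. Regard these answers as a further oracle. The blind run is a
polynomial-time computation with access to that oracle and to~$D_k$. Its output is
thus given by a fixed $\Sigma_{k+1}$ machine whose oracle consists of $R$, the
keys, and these answers. By Lemma~\ref{lem:fss}, the output, as a function of the
$N$ free bits, has a circuit of depth $k+2=d-1$ and size $2^{n^{O(1)}}$. For large
$N$ this size is below $2^{N^\varepsilon}$. So by Theorem~\ref{thm:hrst}, the blind
run gives the right output with probability at most $2/3$, however the other
choices were fixed.

Now suppose that $\Pr[\mathcal E]>0$. By the Lebesgue density theorem, there is an
event $\mathcal Z$, given by fixing finitely many random bits, with
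$\Pr[\mathcal E\mid\mathcal Z]\geq9/10$. For large $N$, none of these bits is read
by~$F_N$. The second fact and \eqref{eq:blind} then give
\[
\Pr[\mathcal E\mid\mathcal Z]\leq
\frac23+\frac{n^{O(1)}\,2^{-n^2}}{\Pr[\mathcal Z]} .
\]
The right-hand side tends to $2/3$, a contradiction.
\end{proofs}

Choose $(R,\kappa)$ such that the conclusion of Lemma~\ref{lem:sep} holds for all
$k<r$. Almost every choice will do. Then $\ph^B\neq\Sigma_k^B$ for all $k<r$.
Lemma~\ref{lem:code} gives the first part of Theorem~\ref{thm:main}, and for finite
$r$ it also gives $\ph^B=\Sigma_r^B$. This completes the proof.\hfill$\Box$

\section{Unique Satisfiability Is DP-Complete Relative to an Oracle That Makes the
Polynomial Hierarchy Infinite}
\label{sec:unique}

We return to the question of whether randomness is needed in the completeness
results of~\cite{VV86,BR09a}. The first part of the next theorem is immediate from
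\cite{BG82,BR09a}. It turns the question into one about complexity classes, to
which the second part applies.

\begin{theorem}
\label{thm:unique}
\begin{enumerate}
\item $\utrp$ is $\manyone$-complete for $\DP$ if and only if $\usat$ is, and this
holds if and only if $\us=\DP$.
\item There is an oracle $B$ such that $\us^B=\DP^B$, the problem $\usat^B$ is
$\manyone$-complete for $\DP^B$, and $\ph^B$ is infinite. For each integer
$r\geq1$, there is also an oracle $B$ with the first two properties and with
$\Sigma_{r-1}^B\neq\Sigma_r^B=\ph^B$.
\end{enumerate}
\end{theorem}

\begin{proofs}
A machine that guesses an orientation of each tile and checks the colors shows that
$\utrp\in\us$. Baumeister and Rothe~\cite[Theorem~4.1]{BR09a} proved that
$\usat\manyone\utrp$. So both problems are complete for~$\us$. Since $\us$ is
contained in $\DP$ and is closed under $\manyone$-reductions, the first part
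follows.

For the second part, take $B$ from Theorem~\ref{thm:main}, and let $L=L'-L''$ with
$L',L''\in\np^B$. As $\up^B=\np^B$, the set $L'$ is accepted by a machine $M'$ with
at most one accepting path on each input. Let $M''$ be any $\np^B$ machine
for~$L''$. Branching into one copy of $M'$ and two copies of $M''$ gives a machine
$M$ with
\[
\acc_M(x)=\acc_{M'}(x)+2\,\acc_{M''}(x).
\]
This number equals $1$ exactly if $x\in L$. Hence $\DP^B=\us^B$, and $\usat^B$ is
complete for this class. The assertions about $\ph^B$ are part of
Theorem~\ref{thm:main}.
\end{proofs}

Consequently, any proof that $\us=\DP$ collapses the polynomial hierarchy, to
whatever level, must use a nonrelativizing argument. The same is true even under the
stronger hypothesis that $\aus_k=\Sigma_k$ for every~$k$.

\end{document}
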